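\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\xo}{x^{(0)}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\gau}[1]{|#1|_\gamma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

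\title{Sharp size exponents for neural operators in Tikhonov regularization\\ of two one-dimensional inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Tikhonov regularization in which the forward operator is replaced by a shallow neural operator with $\n$ coefficients, and we ask how large $\n$ has to be. We treat the two one-dimensional model problems of Scherzer, Vu and Yan on a ball of uniformly elliptic coefficients, assuming a sufficiently smooth right hand side and initial guess and the standard source condition. For a diffusion coefficient in $H^1$, the smallest worst case error at noise level $\delta$ has the order $\sqrt\delta+\n^{-2/3}$, up to an arbitrarily small loss in the exponent of $\n$. For a potential in $L^2$, with a mollifier included in the surrogate, the order is $\sqrt\delta+\n^{-1}$ in the same sense. In both cases the rate $\sqrt\delta$ needs only about the square root of the number of coefficients that uniform accuracy $\delta$ requires. The upper bounds are existence results for the common smooth sigmoids and rest on a Wiener lemma for shallow networks. We also show that in one dimension the earlier $L^2$ method, which minimizes over all mollified functions, converges with its proposed parameters to the initial guess instead of the solution.
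\end{abstract}

\section{Introduction}
Let $F:D\subseteq X\to Y$ be a nonlinear operator between Hilbert spaces. We want to recover a solution $\xd$ of
\begin{equation}
 F[x]=y
\end{equation}
from data $\yd$ with $\norm{y-\yd}_Y\le\delta$. If only a surrogate $F_\n$ of $F$ is available, Tikhonov regularization with initial guess $\xo$ uses the functional
\begin{equation}\label{eq:tik}
 \mathbf T[x]:=\norm{F_\n[x]-\yd}_Y^2+\alpha\norm{x-\xo}_X^2 .
\end{equation}
For $\eta>0$ we call $\hat x\in D$ an \emph{approximate minimizer} if $\mathbf T[\hat x]\le\inf_D\mathbf T+\eta$.

Scherzer, Vu and Yan \cite{SVY} study this method when $F_\n$ is a \emph{neural operator} with $\n$ coefficients, in the shallow form of \cite{CC95,LJPZK}. Their test cases are the $a$-example and the $c$-example of \cite{EKN}. For these, $\n$ linear finite elements give the estimate (see \cite{NS})
\begin{equation}\label{eq:fe}
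 \norm{\hat x-\xd}_X=\mathcal O(\sqrt\delta+\n^{-1}),
\end{equation}
and the declared aim of \cite[Section 3]{SVY} is an estimate of this form for neural operators. The result \cite[Theorem 6.4]{SVY} gives the rate $\sqrt\delta$ once $F_\n$ approximates $F$ uniformly with accuracy $\delta$. How many coefficients this takes is left open in \cite[Example 6.6]{SVY}.

We determine the exponents for both examples, see Table~\ref{ta:rates}. The requirement of uniform accuracy $\delta$ turns out to square the size of the network. Even without this requirement, no neural operator satisfies \eqref{eq:fe} uniformly over the source set of the $a$-example.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $a$-example & $c$-example\\ \hline
smallest reconstruction error with $\n$ coefficients & $\sqrt\delta+\n^{-2/3}$ & $\sqrt\delta+\n^{-1}$\\
smallest uniform error of $F_\n$ & $\n^{-2/3}$ & $\n^{-1}$\\
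coefficients needed for the rate $\sqrt\delta$ & $\delta^{-3/4}$ & $\delta^{-1/2}$\\
coefficients needed for uniform accuracy $\delta$ & $\delta^{-3/2}$ & $\delta^{-1}$
\end{tabular}
\caption{Worst case orders under the assumptions of Section~\ref{se:ass}. Each entry is a lower bound, and it is attained up to an arbitrarily small loss in the exponent. In the $c$-example the mollifier is part of the surrogate.}
\label{ta:rates}
\end{table}

Earlier quantitative results on neural operators mainly concern the forward problem. Lower bounds in terms of the number of trunk functions are proved in \cite{LMK}. Algebraic rates for coefficient-to-solution maps are obtained with deep networks in \cite{DSLZK,HSZ,MS}; see also the survey \cite{SWZ} and, for Barron regularity of such maps, \cite{CGHL}. For instance, for a one-dimensional advection-diffusion problem, \cite[Theorem 2.7]{DSLZK} attaches to each trunk function a branch network of size $L^4\log L$, where $L$ is the number of sampling points. Our construction attaches a single neuron. On the inverse side, \cite{GILW} proves convergence of a Landweber iteration as the errors of a neural surrogate tend to zero. For projection methods it is classical that a projection error of order $\sqrt\delta$ is compatible with the rate $\sqrt\delta$ (see \cite{PV,NS}). We obtain the same effect for shallow networks. To our knowledge, matching exponents for the size of a neural surrogate in a nonlinear regularization method have not been given before.

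The paper is organized as follows:
\begin{enumerate}
\item \textbf{Examples:} Section~\ref{se:ass} fixes the two problems, the networks and the error measures.
\item \textbf{Lower bounds:} Section~\ref{se:lower} bounds both errors from below in terms of the numbers of trunk functions and sampling points. These bounds also hold for deep networks.
\item \textbf{Approximation rates:} In Section~\ref{se:approx} we show that products, quotients and certain linear solves do not reduce the approximation exponent of shallow networks. This yields surrogates whose error near the source set is essentially the square of their uniform error.
\item \textbf{Regularization:} Section~\ref{se:reg} turns this property into the main result, Theorem~\ref{th:main}.
\item \textbf{Mollified functions:} Section~\ref{se:moll} gives a counterexample to the $L^2$ result of \cite{SVY}. It is the reason why we place the mollifier inside the surrogate.
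\end{enumerate}

\section{General assumptions}\label{se:ass}
\begin{notation}
Function spaces are real and refer to $(0,1)$. We put $Y=L^2$, with norm $\norm\cdot$ and inner product $\inner\cdot\cdot$. For linear operators, $\norm\cdot$ is the operator norm. The orthogonal projection onto a subspace $E$ is $P_E$. Constants $c,C>0$ may depend on the data $f,\xo,r,\nu,L_1,\lambda,\sigma$ introduced below and on the exponents $\ve,\gamma,q$. They do not depend on $\delta$, on $x\in D$ or on discretization parameters.

The \emph{cells of level} $m\ge0$ are the $2^m$ dyadic intervals of length $2^{-m}$. Let $V_m$ consist of all functions that are cubic polynomials on each of these cells, and let $P_m:=P_{V_m}$ in $Y$. If $u$ belongs to $H^k$ on each cell of level $m$, then, with the derivative taken cellwise,
\begin{equation}\label{eq:jackson}
 \norm{(I-P_m)u}\le C2^{-km}\norm{u^{(k)}},\qquad k=1,\dots,4 .
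\end{equation}
\end{notation}

In both examples $f\in H^2$ is not zero, the domain is a ball $D=\{x\in X:\norm{x-\xo}_X\le r\}$ with $r>0$, and $F[x]$ is the solution $y\in H_0^1$ of $A_xy=f$.

\begin{example}[The $a$-example]
Here $X=H^1$ and $A_xy=-(xy')'$. We assume that $\xo\in H^3$ and that $x\ge\nu>0$ for all $x\in D$. We put
\[
 \beta:=1,\qquad Z:=\{z\in H^3:z'(0)=z'(1)=0\}.
\]
\end{example}

\begin{example}[The $c$-example]
Here $X=L^2$ and $A_xy=-y''+xy$. We assume that $\xo\in H^2$ and that $\int(v'^2+xv^2)\ge\nu\norm{v'}^2$ for some $\nu>0$ and all $x\in D$, $v\in H_0^1$. We put
\[
 \beta:=2,\qquad Z:=H_0^2 .
\]
\end{example}

The choice $\xo\equiv1$, $r=1/2$ is admissible in both cases. The operator $A_x:H^2\cap H_0^1\to L^2$ depends affinely and continuously on $x\in X$, and its inverse is bounded uniformly on $D$. Therefore $F$, regarded as a map into $H^2$, and its first two derivatives are bounded on $D$. Let $L_1>0$ be a Lipschitz constant of $F':D\to\mathcal L(X,Y)$. We fix $0<\lambda<1/L_1$ and define the \emph{source set} and the scaled distance to it:
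\begin{equation}\label{eq:source}
 \cS:=\{x\in D: x-\xo=F'[x]^*\omega\text{ for some }\norm\omega\le\lambda\},\qquad d(x):=r^{-1}\dist_X(x,\cS).
\end{equation}
This is the source condition of \cite{EKN,SVY}. Since $\xo\in\cS$, we have $d\le1$ on $D$.

\begin{lemma}\label{le:reg}
We have $\norm{F'[x]^*\omega}_Z\le C\norm\omega$ for $x\in D$ and $\omega\in Y$. Moreover, $\cS-\xo$ is bounded in $Z$, and $F[\cS]$ is bounded in $H^4$.
\end{lemma}
\begin{proof}
Let $y=F[x]$, $v=A_x^{-1}\omega$ and $z=F'[x]^*\omega$. Differentiating $A_xy=f$ gives
\begin{equation}\label{eq:adj}
 \inner hz_X=-\int hy'v'\quad(a\text{-example}),\qquad \inner hz_X=-\int hyv\quad(c\text{-example}).
\end{equation}
In the first case $z$ solves the Neumann problem $z-z''=-y'v'$, whose right hand side is in $H^1$. In the second case $z=-yv$ is a product of two functions in $H^2\cap H_0^1$. This proves the first two assertions. The last one follows from $y'=(\mathrm{const}-\int_0^{\,\cdot}f)/x$ and $y''=xy-f$, respectively.
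\end{proof}

We assume that the activation function $\sigma\in C^\infty(\R)$ is bounded and not constant, and that
\begin{equation}\label{eq:sigma}
 |\sigma^{(k)}(t)|\le C_k(1+|t|)^{-k}\qquad\text{for all }k\ge1 .
\end{equation}
This includes the logistic function, the hyperbolic tangent and the arctangent. Let $\phi$ be the standard mollifier, that is, the multiple of $\exp(1/(t^2-1))\mathbf 1_{\{|t|<1\}}$ with integral one. We write $\phi_\xi=\xi^{-1}\phi(\cdot/\xi)$ and $M_\xi x=\phi_\xi*x$, where $x$ is extended by zero.

\begin{definition}[Neural operator]\label{de:no}
Let $s_1,\dots,s_L\in[0,1]$. The \emph{sensors} are the functionals $\ell_l(x)=x(s_l)$ in the $a$-example, and $\ell_l(x)=(M_\xi x)(s_l)$ with some $\xi>0$ in the $c$-example. A neural operator of \emph{shape} $(J,K,L)$ is a map
\begin{equation}\label{eq:no}
 F_\n[x](t)=\sum_{j=1}^J\sum_{k=1}^K\alpha_{j,k}\,\sigma\Big(\sum_{l=1}^Lw_{j,k,l}\,\ell_l(x)+\theta_{j,k}\Big)\,\sigma(w_jt+\zeta_j).
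\end{equation}
As in \cite[Definition 4.6]{SVY}, its number of coefficients is $\n=J(K(L+2)+2)+L$.
\end{definition}

The sensors are bounded on $X$. Let $W\subseteq X$ be the span of their Riesz representers, and put
\begin{equation}\label{eq:Pi}
 \Pi x:=\xo+P_W(x-\xo).
\end{equation}
The map $\Pi$ preserves the sensor values and does not increase the distance to $\xo$. In particular $\Pi D\subseteq D$.

\begin{definition}[Errors]
The \emph{uniform error} and the \emph{reconstruction error} of a surrogate $F_\n$ are
\[
 \rho(F_\n):=\sup_{x\in D}\norm{F[x]-F_\n[x]},\qquad e_\delta(F_\n):=\inf_{\alpha,\eta>0}\ \sup\norm{\hat x-\xd}_X .
\]
The last supremum is taken over all $\xd\in\cS$, all $\yd$ with $\norm{\yd-F[\xd]}\le\delta$ and all approximate minimizers $\hat x$ of \eqref{eq:tik}.
\end{definition}

\section{Lower bounds}\label{se:lower}
We call $F_\n:D\to Y$ a \emph{surrogate of type} $(J,L)$ if it depends on $x$ only through $L$ sensors and takes values in a subspace of dimension at most $J$. This covers \eqref{eq:no} for every $K$, as well as branch and trunk networks of any depth. We use two standard tools, the Borsuk--Ulam theorem (compare \cite{DHM}) and bump functions that avoid the sampling points (compare \cite{Nov}).

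Let $y_0=F[\xo]$. Since $f\ne0$, there is a compact interval $\cI\subset(0,1)$ on which $y_0'$ (in the $a$-example) or $y_0$ (in the $c$-example) has no zero. Divide $\cI$ into $k$ equal parts and rescale a fixed nonnegative, nonzero function from $C_c^\infty(0,1)$ to each part. The span $\cB_k$ of these $k$ bumps satisfies
\begin{equation}\label{eq:bump}
 \norm{v'}\ge ck\norm v,\qquad\norm v_{H^2}\le Ck^2\norm v\qquad\text{for }v\in\cB_k .
\end{equation}
Similarly, if an interval $\cI'\subseteq[0,1]$ is divided into $2L$ equal open parts, at least $L$ of them contain no sampling point. Adding the bumps on these parts and normalizing gives a function $h\ge0$, supported in $\cI'$, with
\begin{equation}\label{eq:hidden}
 h(s_1)=\dots=h(s_L)=0,\qquad\norm h_{H^1}=1,\qquad\int h\ge c(\cI')/L .
\end{equation}

The source set is defined by a nonlinear equation, so we first construct sufficiently many of its elements.

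\begin{lemma}\label{le:family}
Let $B:=F'[\xo]^*$ and $\Omega_k:=A_{\xo}\cB_k$.
\begin{enumerate}
\item[(i)] We have $\dim\Omega_k=k$ and $\norm{B\omega}_X\ge ck^{-2}\norm\omega$ for $\omega\in\Omega_k$.
\item[(ii)] There are $\lambda_0>0$ and a continuous map $\omega\mapsto x_\omega\in\cS$ on $\{\norm\omega\le\lambda_0\}$ with
\[
 \norm{x_\omega-\xo-B\omega}_X\le\tfrac12\norm{B\omega}_X .
\]
\item[(iii)] For every subspace $E\subseteq Y$ of dimension at most $k$, where $k\ge1$, there are $x_\pm\in\cS$ with $P_EF[x_+]=P_EF[x_-]$ and $\norm{x_+-x_-}_X\ge ck^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\omega=A_{\xo}v$ with $v\in\cB_k$. Then $\norm\omega\le Ck^2\norm v$, so it suffices to show $\norm{B\omega}_X\ge c\norm v$. In the $c$-example this follows from $B\omega=-y_0v$. In the $a$-example we insert $h=y_0'v'$ in \eqref{eq:adj}. By \eqref{eq:bump}, $|\inner h{B\omega}_X|\ge ck^2\norm v^2$ and $\norm h_X\le Ck^2\norm v$.

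(ii) Put $\lambda_0=\min\{\lambda,1/(3L_1),r/(2\norm B)\}$. For $\norm\omega\le\lambda_0$ and $x\in D$ we have $\norm{F'[x]^*\omega}_X\le r/2+r/3$. Hence $x\mapsto\xo+F'[x]^*\omega$ maps $D$ into itself, and its Lipschitz constant is at most $1/3$. Its fixed point $x_\omega$ lies in $\cS$ and depends continuously on $\omega$. It satisfies $\norm{x_\omega-\xo-B\omega}_X\le\frac13\norm{x_\omega-\xo}_X$. This implies $\norm{x_\omega-\xo}_X\le\frac32\norm{B\omega}_X$, and then the assertion.

(iii) By the Borsuk--Ulam theorem there is $\omega\in\Omega_{k+1}$ with $\norm\omega=\lambda_0$ and $P_EF[x_\omega]=P_EF[x_{-\omega}]$. By (ii) and (i), $\norm{x_\omega-x_{-\omega}}_X\ge\norm{B\omega}_X\ge ck^{-2}$.
\end{proof}

\begin{theorem}[Reconstruction error]\label{th:lowinv}
For $0\le\delta\le1$, every surrogate of type $(J,L)$ satisfies
\[
 e_\delta(F_\n)\ge c\,(\sqrt\delta+J^{-2}+L^{-\beta}).
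\]
\end{theorem}
\begin{proof}
We treat the three terms separately, for arbitrary $\alpha,\eta>0$.

\emph{Noise.} Let $\delta>0$ and apply Lemma~\ref{le:family}(iii) with $E=V_m$. Lemma~\ref{le:reg} and \eqref{eq:jackson} give $\norm{F[x_+]-F[x_-]}\le C16^{-m}$. For the least $m\ge0$ with $C16^{-m}\le\delta$ we obtain
\begin{equation}\label{eq:modulus}
 \norm{F[x_+]-F[x_-]}\le\delta,\qquad\norm{x_+-x_-}_X\ge c4^{-m}\ge c\sqrt\delta .
\end{equation}
The data $F[x_+]$ are admissible for both solutions, so $e_\delta\ge c\sqrt\delta$.

\emph{Trunk functions.} Apply Lemma~\ref{le:family}(iii) with $k=J$ to a space $E$ containing the range of $F_\n$. The functionals \eqref{eq:tik} for the data $F[x_+]$ and $F[x_-]$ differ by a constant. They have the same approximate minimizers, so $e_\delta\ge cJ^{-2}$.

\emph{Sensors.} If $\hat x$ is an approximate minimizer, then so is $\Pi\hat x\in\xo+W$. Consequently
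\begin{equation}\label{eq:distW}
 e_\delta\ge\dist_X(\xd-\xo,W)\qquad\text{for all }\xd\in\cS .
\end{equation}
Choose $\omega\in\Omega_{L+1}$ with $\norm\omega=\lambda_0$ and $B\omega\perp W$. For $\xd=x_\omega$, the right hand side is at least $\frac12\norm{B\omega}_X\ge cL^{-2}$. This settles the $c$-example.

In the $a$-example we fix any $\xd\in\cS$ with $z:=\xd-\xo\ne0$. Since $z\in Z$, we have $\inner zh_X=\int(z-z'')h$ for all $h\in X$. Thus the continuous function $z-z''$ is not identically zero, and $|z-z''|\ge c$ on some interval $\cI'$. The function $h$ from \eqref{eq:hidden} is a unit vector orthogonal to $W$, and $|\inner zh_X|\ge c/L$. Now \eqref{eq:distW} gives $e_\delta\ge c/L$.
\end{proof}

\begin{theorem}[Uniform error]\label{th:lowfor}
Every surrogate of type $(J,L)$ satisfies $\rho(F_\n)\ge c\,(J^{-2}+L^{-\beta})$.
\end{theorem}
\begin{proof}
Let $v\in\cB_k$ with $\norm v_{H^2}=c_0$, where $c_0>0$ is small and independent of $k$. Put $x^v=\xo$ outside $\cI$, and on $\cI$ put
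\[
 x^v=\xo-\frac{\xo v'}{y_0'+v'}\quad(a\text{-example}),\qquad x^v=\xo+\frac{v''-\xo v}{y_0+v}\quad(c\text{-example}).
\]
Then $x^v\in D$ depends continuously on $v$, and $F[x^v]=y_0+v$. By \eqref{eq:bump}, $\norm v\ge ck^{-2}$.

For $k=J+1$, choose $v$ orthogonal to the range of $F_\n$. Then $2\norm v^2=\inner{F[x^v]-F[x^{-v}]}v\le2\rho\norm v$, so $\rho\ge cJ^{-2}$. For $k=L+1$, the Borsuk--Ulam theorem gives $v$ such that $x^v$ and $x^{-v}$ have the same sensor values. Hence $\rho\ge\norm v\ge cL^{-2}$.

In the $a$-example we take $h$ from \eqref{eq:hidden} with $\cI'=\cI$, and put $x=\xo+c_1h$ and $y=F[x]$. Since $F:D\to H^2$ is Lipschitz continuous, we have $x\in D$ and $y'y_0'\ge c$ on $\cI$ for a small fixed $c_1>0$. The weak formulations of the equations for $y$ and $y_0$ give
\[
 \inner{y_0-y}f=\int(x-\xo)y'y_0'\ge c/L .
\]
As $F_\n[x]=F_\n[\xo]$, it follows that $\rho\ge c/L$.
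\end{proof}

\begin{remark}\label{re:sqrt}
A bound $\rho\le\rho_0\le1$ on the uniform error of a general surrogate cannot by itself guarantee a reconstruction error below $c\sqrt{\rho_0}$. Indeed, take $x_\pm$ from \eqref{eq:modulus} with $\rho_0$ in place of $\delta$. The surrogate $F+F[x_+]-F[x_-]$ with data $F[x_+]$ and the surrogate $F$ with data $F[x_-]$ lead, for equal $\alpha$, to the same functional. An improvement of \cite[Theorem 6.4]{SVY} therefore needs a finer approximation property, which we establish next.
\end{remark}

\section{Approximation rates of shallow networks}\label{se:approx}
Since $\sigma$ is not a polynomial, none of its derivatives vanishes identically. As in \cite{Mha}, we use this to obtain monomials from difference quotients with respect to the weights.

\subsection{Approximation of functions}
Truncated powers can be approximated with very few sigmoids. The use of geometrically graded scales goes back to rational approximation \cite{New64}.

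\begin{lemma}\label{le:trunk}
Let $q>0$, $M\ge1$ and $k\in\{0,1,2,3\}$. There is a linear combination of at most $CM$ functions $\sigma(wt+\zeta)$ whose $L^2(-1,1)$ distance to $t_+^k:=t^k\mathbf 1_{\{t>0\}}$ is at most $CM^{-q}$.
\end{lemma}
\begin{proof}
The function $\sigma'''\in L^2(\R)$ is not zero, so its Hilbert transform is not zero either. Hence there are $\zeta,b\in\R$ such that the odd function $\chi(u)=b\,(\sigma'''(\zeta+u)-\sigma'''(\zeta-u))$ satisfies $\int_0^\infty\chi(u)\,du/u=1$. The function $\Psi(v)=\chi(e^v)$ then has integral one. By \eqref{eq:sigma}, $|\Psi^{(j)}(v)|\le C_je^{-|v|}$ for all $j\ge0$.

Let $m=\lceil\sqrt M\rceil$. Poisson summation gives $m^{-1}\sum_{i\in\Z}\Psi(v+i/m)=1+\mathcal O(m^{-2q})$, uniformly in $v$. For $|v|\le m/2$, the terms with $|i|>m^2$ contribute $\mathcal O(e^{-m/2})$. Therefore
\[
 \Theta(t):=\frac1m\sum_{|i|\le m^2}\chi(e^{i/m}t)
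\]
equals $\sign t+\mathcal O(m^{-2q})$ for $e^{-m/2}\le|t|\le1$. Since also $|\Theta|\le C$, the function $(1+\Theta)/2$ approximates $t_+^0$ in $L^2(-1,1)$ with error $CM^{-q}$.

Integrating $k$ times from $-1$, we obtain an approximation of $t_+^k/k!$ of the same order. It is a linear combination of $\mathcal O(M)$ functions $\sigma^{(3-k)}(wt+\zeta)$ and of the monomials $t^i$, $i\le3$. The former are derivatives of $\sigma(wt+\zeta)$ with respect to $\zeta$. The latter are multiples of $\partial_w^i\sigma(wt+\theta)|_{w=0}$ for suitable $\theta$. Each is a uniform limit of difference quotients with at most four terms.
\end{proof}

\subsection{Approximation of functionals}
\begin{definition}[Cost]
We assign the cost $\prod_{i=1}^k(a_i+1)$ to the expression $\prod_{i=1}^k\inner x{v_i}_X^{a_i}$, where the $a_i$ are positive integers and the $v_i\in X$ need not be distinct. The empty product has cost one. For $p:D\to\R$, let $\#p$ be the least total cost of a finite family of such expressions whose span contains $p$. If there is no such family, $\#p=\infty$.
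\end{definition}

The cost is subadditive and submultiplicative, and $\#0=0$. A polynomial of degree at most $e$ in $k$ bounded linear functionals satisfies
\begin{equation}\label{eq:polycost}
 \#p\le(e+1)^{2k}.
\end{equation}

\begin{lemma}\label{le:branch}
If $\#p<\infty$, then $p$ is a uniform limit on $D$ of linear combinations of $\#p$ functionals of the form $\sigma(\inner xv_X+\theta)$.
\end{lemma}
\begin{proof}
Choose $\theta$ with $\sigma^{(a_1+\dots+a_k)}(\theta)\ne0$. Then $\prod_i\inner x{v_i}_X^{a_i}$ is a multiple of
\[
 \partial_{w_1}^{a_1}\cdots\partial_{w_k}^{a_k}\,\sigma\Big(\theta+\sum_iw_i\inner x{v_i}_X\Big)\Big|_{w=0}.
\]
The corresponding forward difference quotients have $\prod_i(a_i+1)$ terms. They converge uniformly because $D$ is bounded.
\end{proof}

We extend the cost to maps with values in $Y$ and in $\mathcal L(Y)$. Put $Q_0=P_0$ and $Q_m=P_m-P_{m-1}$. Let $(\psi_\mu)$ be the orthonormal multiwavelet basis of $Y$ from \cite{Alp}, in which the functions of \emph{level} $m$ span the range of $Q_m$. There are four functions of level $0$. For $m\ge1$, each cell of level $m-1$ supports four functions of level $m$, and these are orthogonal to cubic polynomials. For $u:D\to Y$ and $T:D\to\mathcal L(Y)$ we put
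\[
 \#u:=\sum_\mu\#\inner u{\psi_\mu},\qquad\#T:=\sup_\mu\#(T\psi_\mu).
\]
Counting per column follows the notion of compressible matrices in \cite{CDD}. From $Tu=\sum_\mu\inner u{\psi_\mu}T\psi_\mu$ we get $\#(Tu)\le\#T\,\#u$. Hence the cost is submultiplicative for pointwise products of a scalar and a vector, of an operator and a vector, and of two operators.

We measure errors with the weights
\[
 \kappa_N(x):=N^{-2}\max\{N^{-2},d(x)\},\qquad N\in[1,\infty).
\]
They are at most $N^{-2}$ on $D$ and equal to $N^{-4}$ on $\cS$. Since $0\le d\le1$,
\begin{equation}\label{eq:kappa}
 \kappa_1=1,\qquad\kappa_N\kappa_{N'}\le\kappa_{NN'},\qquad a^{-4}\kappa_N\le\kappa_{aN}\quad\text{for }a\ge1 .
\end{equation}

\begin{definition}[Gauge]
Fix $0<\gamma\le1$. For a map $g$ from $D$ to $\R$, $Y$ or $\mathcal L(Y)$, let $\gau g$ be the infimum of $\sum_iN_i^{-\gamma}$ over all finite or countable decompositions $g=\sum_ig_i$ and numbers $N_i\ge1$ such that
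\[
 \#g_i\le N_i\qquad\text{and}\qquad\norm{g_i[x]}\le\kappa_{N_i}(x)\quad\text{for all }x\in D .
\]
\end{definition}

As $\kappa_N\le N^{-\gamma}$, a decomposition with $\sum_iN_i^{-\gamma}<\infty$ converges absolutely and uniformly, and $\sup_D\norm g\le\gau g$. The gauge is countably subadditive. Multiplying two decompositions and using \eqref{eq:kappa} shows that it is submultiplicative. Moreover, $\gau{bg}\le\lceil|b|\rceil\gau g$ for $b\in\R$, we have $\gau{\inner u{\psi_\mu}}\le\gau u$, and the constant maps $1$, $\psi_\mu$, $I$, $P_m$ have gauge at most one. Finally, for $a,N\ge1$ and $b>0$,
\begin{equation}\label{eq:basic}
 \#g\le aN\ \text{ and }\ \norm g\le b\kappa_N\text{ on }D\qquad\Longrightarrow\qquad\gau g\le\lceil a^4b\rceil N^{-\gamma}.
\end{equation}
To see this, split $g$ into $\lceil a^4b\rceil$ equal parts and give each of them the number $aN$.

The following lemma allows a shallow network to divide. Its proof adapts Newman's proof of Wiener's $1/f$ theorem \cite{New75}. Related results for approximation algebras, in which the complexities of two factors add, are found in \cite{AL,GK}. Here the complexities multiply, and we rely on the polynomial growth in \eqref{eq:polycost}.

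\begin{lemma}[Wiener lemma]\label{le:wiener}
If $g:D\to\R$ satisfies $\gau g<\infty$ and $\inf_D|g|>0$, then $\gau{1/g}<\infty$.
\end{lemma}
\begin{proof}
For small $b>0$, the functional $u=1-bg^2$ has finite gauge and satisfies $\sup_D|u|<\vartheta$ for some $\vartheta<1$. Since $1/g=bg\sum_{j\ge0}u^j$, it suffices to prove $\sum_j\gau{u^j}<\infty$.

Write $u=p+\tilde u$, where $p$ is a finite partial sum of a decomposition of $u$, taken so long that
\[
 \gau{\tilde u}<\min\{\vartheta-\sup\nolimits_D|u|,\ 1-\vartheta^{\gamma/4}\}.
\]
Then $|p|\le\vartheta$ on $D$, and $p$ is a polynomial in finitely many functionals. By \eqref{eq:polycost}, $\#(p^i)$ grows at most polynomially in $i$. With $N=\vartheta^{-i/4}$ we thus have $\#(p^i)\le C_pN$ and $|p^i|\le N^{-4}\le\kappa_N$. Now \eqref{eq:basic} gives $\gau{p^i}\le C_p'\vartheta^{i\gamma/4}$ for all $i\ge0$. By the binomial theorem,
\[
 \gau{u^j}\le\sum_{i=0}^j\binom ji\gau{p^i}\,\gau{\tilde u}^{\,j-i}\le C_p'\big(\vartheta^{\gamma/4}+\gau{\tilde u}\big)^j ,
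\]
which is summable.
\end{proof}

\subsection{Approximation of operators}
We first extend the Wiener lemma to equations of the second kind.

\begin{lemma}\label{le:fredholm}
Let $u,g:D\to Y$ and $T:D\to\mathcal L(Y)$ satisfy $(I+T)u=g$. Assume that $\gau g$ and $\gau T$ are finite, that $\gau{(I-P_m)T}\to0$ as $m\to\infty$, and that $I+T[x]$ is bounded from below uniformly on $D$. Then $\gau u<\infty$.
\end{lemma}
\begin{proof}
Fix $m$ such that $R=(I-P_m)T$ has gauge at most $1/2$. By the Neumann series, $S=(I+R)^{-1}$ has gauge at most $2$. The map $v=P_mTu$ takes values in $V_m$ and satisfies
\[
 u=S(g-v),\qquad(I+P_mTS)v=P_mTSg .
\]
The operator $I+P_mTS=(I+T)S$ maps $V_m$ into itself and is uniformly bounded from below. Hence the determinant of its restriction to $V_m$ is bounded away from zero on $D$. In the basis $(\psi_\mu)$, all entries of this restriction and all coordinates of $P_mTSg$ have finite gauge. Cramer's rule and Lemma~\ref{le:wiener} give $\gau v<\infty$, and therefore $\gau u<\infty$.
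\end{proof}

\begin{lemma}[The $a$-example]\label{le:a}
In the $a$-example, $\gau F<\infty$ for every $0<\gamma\le1$.
\end{lemma}
\begin{proof}
Let $\Phi(t)=\int_0^tf$. For $g\in\{1,\Phi\}\subset H^3$ put $U_g[x](t)=\int_0^tg/x$ and $b_g[x]=\int_0^1g/x$. Integrating the differential equation gives
\[
 F=(b_\Phi/b_1)\,U_1-U_\Phi .
\]
Since $b_1\ge c$, Lemma~\ref{le:wiener} reduces the assertion to $\gau{U_g}<\infty$ and $\gau{b_g}<\infty$.

\emph{Approximation.} Let $h=2^{-m}$ and $x_m=P_mx$. The cellwise derivative of $x_m$ is bounded in $L^2$, and $\norm{x-x_m}_{L^\infty}\le Ch^{1/2}$. So there is $m_0\ge1$ with $\nu/2\le x_m\le C$ for all $m\ge m_0$ and $x\in D$. Writing $x=z+(x-z)$ with $z\in\cS$, we obtain from Lemma~\ref{le:reg} and \eqref{eq:jackson} that $\norm{x-x_m}\le C(h^3+h\,d(x))$. Because $x-x_m\perp V_m$, every $\varphi\in H^1$ satisfies
\[
 \Big|\int\varphi g\Big(\frac1x-\frac1{x_m}\Big)\Big|=\Big|\Big\langle x-x_m,(I-P_m)\frac{\varphi g}{xx_m}\Big\rangle\Big|\le Ch\norm{x-x_m}\norm\varphi_{H^1}\le C\kappa_{2^m}(x)\norm\varphi_{H^1}.
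\]
A truncated geometric series provides a polynomial $\pi_m$ of degree at most $Cm$ with $|\pi_m(s)-1/s|\le h^4$ on $[\nu/2,C]$. The last bound therefore remains true with $\pi_m(x_m)$ in place of $1/x_m$. We define
\[
 b_{g,m}[x]:=\int_0^1g\,\pi_m(x_m),\qquad U_{g,m}[x]:=P_m\int_0^{\,\cdot}g\,\pi_m(x_m).
\]
The choices $\varphi=1$ and $\varphi=\int_{\,\cdot}^1\omega$ with $\omega\in V_m$ show that $|b_g-b_{g,m}|$ and $\norm{P_mU_g-U_{g,m}}$ are at most $C\kappa_{2^m}$. Moreover, for $z\in\cS$,
\[
 \norm{(I-P_m)U_g[x]}\le Ch^4\norm{U_g[z]}_{H^4}+Ch^2\norm{U_g[x]-U_g[z]}_{H^2}\le C(h^4+h^2\norm{x-z}_X).
\]
Hence also $\norm{U_g-U_{g,m}}\le C\kappa_{2^m}$.

\emph{Cost.} We split the integrals into the contributions of the $2^m$ cells of level $m$. The contribution of one cell to $\int_0^{\,\cdot}g\,\pi_m(x_m)$ is constant on either side of that cell. It therefore has at most $4(m+1)$ nonzero coordinates of level at most $m$. Each of them is a polynomial of degree at most $Cm$ in the four coefficients of $x_m$ on the cell. By \eqref{eq:polycost}, $\#U_{g,m}\le Cm^92^m$, and the same bound holds for $\#b_{g,m}$.

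Now \eqref{eq:basic} gives $\gau{U_{g,m_0}}<\infty$ and $\gau{U_{g,m+1}-U_{g,m}}\le Cm^{36}2^{-\gamma m}$. Summation over $m\ge m_0$ proves $\gau{U_g}<\infty$. The same argument applies to $b_g$.
\end{proof}

\begin{lemma}[The $c$-example]\label{le:c}
In the $c$-example, $\gau F<\infty$ for every $0<\gamma\le1$.
\end{lemma}
\begin{proof}
For $w\in L^1$ let $Gw\in H_0^1$ solve $-(Gw)''=w$, and put $T[x]u=G(xu)$. Then $(I+T)F=Gf$. We verify the assumptions of Lemma~\ref{le:fredholm}.

If $(I+T[x])u=w$, then $v=w-u\in H_0^1$ solves $A_xv=xw$. Coercivity gives $\norm v\le C\norm{xw}_{L^1}\le C\norm w$, so $\norm u\le C\norm w$. Next, $Gf\in H^4$ implies $\norm{Q_mGf}\le C16^{-m}$. Since $\#(Q_mGf)\le4\cdot2^m$, \eqref{eq:basic} shows $\gau{Gf}<\infty$. It remains to prove that $\sum_m\gau{Q_mT}<\infty$. We use the splitting
\[
 Q_mT=Q_mT(I-P_m)+\sum_{i=0}^mQ_mTQ_i .
\]

\emph{Cost.} Each entry $\inner{T[x]\psi_\mu}{\psi_{\mu'}}$ is a bounded linear functional of $x$, so its cost is at most $2$. The function $T[x]\psi_\mu$ is affine on either side of the cell supporting $\psi_\mu$. Hence the entry vanishes if the supporting cells of $\psi_\mu$ and $\psi_{\mu'}$ do not overlap. Counting the remaining entries in a column gives
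\[
 \#(Q_mT(I-P_m))\le8,\qquad\#(Q_mTQ_i)\le8\cdot2^{m-i}\quad\text{for }i\le m .
\]

\emph{Norms.} On a cell of length $h$, the $L^2$ error of linear interpolation of $Gw$ is at most $h^{3/2}$ times the $L^1$ norm of $w$ on that cell. Thus $\norm{Q_mGw}\le C2^{-3m/2}\norm w_{L^1}$, and
\begin{equation}\label{eq:T1}
 \norm{Q_mT[x]}\le C2^{-3m/2}.
\end{equation}
Now let $i<m$, $u\in V_i$ with $\norm u=1$, and $z\in\cS$. We have $\norm u_{L^\infty}\le C2^{i/2}$ and, with cellwise derivatives, $\norm{u'}\le C2^i$ and $\norm{u''}\le C4^i$. Since $\norm z_{H^2}\le C$, it follows that $\norm{(zu)''}\le C4^i$. From \eqref{eq:jackson} on level $m-1$ we get
\[
 \norm{Q_mG(zu)}\le C16^{-m}4^i,\qquad\norm{Q_mG((x-z)u)}\le C4^{-m}2^{i/2}\norm{x-z}.
\]
Taking the infimum over $z$, and using \eqref{eq:T1} for $i=m$, we obtain
\begin{equation}\label{eq:T2}
 \norm{Q_mT[x]Q_i}\le C2^{-3i/2}\kappa_{2^{m-i}}(x)\qquad\text{for }i\le m .
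\end{equation}

We apply \eqref{eq:basic} to \eqref{eq:T1} with $N=2^{3m/8}$. By \eqref{eq:kappa} we can apply it to \eqref{eq:T2} with $N=2^{m-i+3i/8}\ge2^{3m/8}$. This yields $\gau{Q_mT}\le C(m+2)2^{-3\gamma m/8}$, which is summable.
\end{proof}

So far, arbitrary bounded linear functionals of $x$ were allowed. The next lemma serves to replace them by sensors. Its two parts use the Aubin--Nitsche argument and a quasi-interpolant of the kind studied in \cite{MaS}.

\begin{lemma}\label{le:sensors}
Let $0<\ve<1$ and $s_l=l/L$. In the $c$-example let $\xi=L^{-1+\ve/2}$. Then
\[
 \norm{(I-P_W)z}_X\le CL^{-\beta+\ve}\norm z_Z\qquad\text{for all }z\in Z .
\]
\end{lemma}
\begin{proof}
In the $a$-example, $u=(I-P_W)z$ vanishes at all $s_l$, so $\norm u\le L^{-1}\norm{u'}$. Therefore
\[
 \norm u_X^2=\inner zu_X=\inner{z-z''}u\le CL^{-1}\norm z_Z\norm u_X .
\]

In the $c$-example we extend $z$ by zero to an element of $H^2(\R)$. The restriction to $(0,1)$ of $\tilde z(t)=L^{-1}\sum_{l\in\Z}z(l/L)\phi_\xi(l/L-t)$ lies in $W$. Since $\phi$ is smooth, even and of integral one, Poisson summation gives for every $q>0$, uniformly in $t$,
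\[
 \frac1L\sum_{l\in\Z}\phi_\xi(l/L-t)=1+\mathcal O((L\xi)^{-q}),\qquad\frac1L\sum_{l\in\Z}(l/L-t)\phi_\xi(l/L-t)=\mathcal O((L\xi)^{-q}).
\]
For $|s-t|\le\xi$ we have $|z(s)-z(t)-z'(t)(s-t)|\le\xi\int_{t-\xi}^{t+\xi}|z''|$. Consequently $\norm{z-\tilde z}\le C(\xi^2+(L\xi)^{-q})\norm z_Z$. The choice $q=4/\ve$ completes the proof.
\end{proof}

\begin{theorem}[Approximation of operators]\label{th:approx}
Let $0<\ve<1$, $J,L\ge1$ and $\tau:=J^{-2+\ve}+L^{-\beta+\ve}$. In both examples there is a neural operator of shape $(J,1,L)$ with
\begin{equation}\label{eq:two}
 \norm{F[x]-F_\n[x]}\le C\tau\,(\tau+d(x))\qquad\text{for all }x\in D .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Truncation.} Put $\gamma=\ve/5$ and let $N\ge1$. By Lemmas~\ref{le:a} and~\ref{le:c}, $F$ has a decomposition with $\sum_iN_i^{-\gamma}\le C$. Let $u$ be the sum of the finitely many terms with $N_i\le N$. Since $N^\gamma\kappa_N(x)$ is nonincreasing in $N$,
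\[
 \#u\le CN^{1+\gamma},\qquad\norm u\le C,\qquad\norm{F-u}\le CN^\gamma\kappa_N\quad\text{on }D .
\]
Choose $m$ with $N^2\le2^m<2N^2$. As $F[D]$ is bounded in $H^2$, we have $\norm{(I-P_m)F}\le CN^{-4}$. So the three estimates also hold for $P_mu=\sum_\mu p_\mu\psi_\mu$. This sum has at most $CN^2$ nonzero terms, all of level at most $m$, and $|p_\mu|\le C$.

\emph{Passage to sigmoids.} Each of these $\psi_\mu$ is a linear combination of at most twelve truncated powers $(t-a)_+^k$ with $a\in[0,1]$ and $k\le3$. The coefficients are bounded by $C2^{7m/2}\le CN^7$. By Lemma~\ref{le:trunk} with $M=N^\gamma$ and $q=13/\gamma$, we can replace $\psi_\mu$ by a combination of at most $CN^\gamma$ sigmoids with error $CN^{-6}$. This changes $P_mu$ by at most $CN^{-4}$. By Lemma~\ref{le:branch} we then replace each $p_\mu$ by a combination of $\#p_\mu$ neurons, with a total additional error of at most $N^{-4}$. Multiplying out, we obtain
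\[
 H[x](t)=\sum_j\alpha_j\,\sigma(\inner x{v_j}_X+\theta_j)\,\sigma(w_jt+\zeta_j),\qquad\norm{F-H}\le CN^\gamma\kappa_N\quad\text{on }D,
\]
with at most $C_1N^{1+2\gamma}$ terms, where $C_1$ does not depend on $N$. If $J<C_1$, the zero operator satisfies \eqref{eq:two}. Otherwise we choose $N=(J/C_1)^{1/(1+2\gamma)}$. Then $N^{-2+\gamma}\le CJ^{-2+5\gamma}\le C\tau$, and hence $\norm{F-H}\le C\tau(\tau+d)$ on $D$.

\emph{Passage to sensors.} We take the sensors of Lemma~\ref{le:sensors} and put $F_\n[x]:=H[\Pi x]$. Up to a constant, $\inner{\Pi x}{v_j}_X$ equals $\inner x{P_Wv_j}_X$, which is a linear combination of sensor values. After adding zero terms, $F_\n$ thus has shape $(J,1,L)$. Lemmas~\ref{le:reg} and~\ref{le:sensors} give
\[
 \sup_{\tilde x\in D}\norm{F'[\tilde x](I-P_W)}\le C\tau,\qquad\norm{x-\Pi x}_X\le C(\tau+d(x)).
\]
Since $x-\Pi x\perp W$, integration along the segment from $\Pi x$ to $x$ yields $\norm{F[x]-F[\Pi x]}\le C\tau(\tau+d(x))$. Finally $d(\Pi x)\le C(\tau+d(x))$, so $\norm{F[\Pi x]-H[\Pi x]}$ obeys the same bound.
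\end{proof}

\section{Regularization with neural operators}\label{se:reg}
The classical convergence rate argument of \cite{EKN,NS} tolerates a surrogate error that grows linearly with the distance to the solution.

\begin{lemma}\label{le:tik}
Let $\xd\in\cS$, $\norm{\yd-F[\xd]}\le\delta$, $\tau>0$ and $C_0\ge1$. Assume that
\[
 \norm{F[x]-F_\n[x]}\le C_0\tau\,(\tau+\norm{x-\xd}_X)\qquad\text{for all }x\in D .
\]
If $\alpha=\delta+\tau^2$ and $\eta\le\alpha^2$, every approximate minimizer of \eqref{eq:tik} satisfies $\norm{\hat x-\xd}_X\le C'(\sqrt\delta+\tau)$, where $C'$ depends only on $C_0$, $\lambda$ and $L_1$.
\end{lemma}
\begin{proof}
Put $e=\norm{\hat x-\xd}_X$ and $R=\norm{F_\n[\hat x]-\yd}$. We have $\norm{F_\n[\xd]-\yd}\le C_0\alpha$. The inequality $\mathbf T[\hat x]\le\mathbf T[\xd]+\eta$ and the source condition give
\[
 R^2+\alpha e^2\le(C_0^2+1)\alpha^2-2\alpha\inner{\xd-\xo}{\hat x-\xd}_X\le(C_0^2+1)\alpha^2+2\alpha\lambda\norm{F'[\xd](\hat x-\xd)}.
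\]
By Taylor's formula and the assumption at $x=\hat x$,
\[
 \norm{F'[\xd](\hat x-\xd)}\le\tfrac12L_1e^2+\norm{F[\hat x]-F[\xd]}\le\tfrac12L_1e^2+R+C_0\alpha+C_0\tau e .
\]
Using $2\alpha\lambda R\le R^2+\alpha^2\lambda^2$ and dividing by $\alpha$, we arrive at
\[
 (1-\lambda L_1)e^2\le(1+(C_0+\lambda)^2)\alpha+2\lambda C_0\tau e .
\]
Since $\lambda L_1<1$, the assertion follows.
\end{proof}

We can now state the main result.

\begin{theorem}[Sharp exponents]\label{th:main}
Let the assumptions of Section~\ref{se:ass} hold, with $\beta=1$ in the $a$-example and $\beta=2$ in the $c$-example. Let $0<\ve<1$.
\begin{enumerate}
\item[(i)] For all $J,K,L\ge1$ and $0\le\delta\le1$, the infima over neural operators of shape $(J,K,L)$ satisfy
\begin{align*}
 c\,(\sqrt\delta+J^{-2}+L^{-\beta})&\le\inf e_\delta(F_\n)\le C\,(\sqrt\delta+J^{-2+\ve}+L^{-\beta+\ve}),\\
 c\,(J^{-2}+L^{-\beta})&\le\inf\rho(F_\n)\le C\,(J^{-2+\ve}+L^{-\beta+\ve}).
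\end{align*}
\item[(ii)] Let $p=2/3$ in the $a$-example and $p=1$ in the $c$-example. For $\n\ge6$ and $0\le\delta\le1$, the infima over neural operators with at most $\n$ coefficients satisfy
\[
 c\,(\sqrt\delta+\n^{-p})\le\inf e_\delta(F_\n)\le C\,(\sqrt\delta+\n^{-p+\ve}),\qquad c\,\n^{-p}\le\inf\rho(F_\n)\le C\,\n^{-p+\ve}.
\]
\end{enumerate}
In each part, a single neural operator, independent of $\delta$, satisfies both upper bounds.
\end{theorem}
\begin{proof}
(i) The lower bounds are Theorems~\ref{th:lowinv} and~\ref{th:lowfor}. For the upper bounds we take the operator of Theorem~\ref{th:approx}, with $\alpha_{j,k}=0$ for $k>1$. Since $d\le1$ and $\tau\le2$, its uniform error is at most $C\tau$. Since $d(x)\le\norm{x-\xd}_X/r$ for every $\xd\in\cS$, Lemma~\ref{le:tik} gives $e_\delta\le C(\sqrt\delta+\tau)$.

(ii) Note that $1/p=1/2+1/\beta$. With $t=\max\{J^{-2},L^{-\beta}\}$ we have $\n\ge JL\ge t^{-1/p}$, which gives the lower bounds. The shape $(J,1,L)$ has at most $6JL$ coefficients. The upper bounds follow with $J=\lfloor(\n/6)^{p/2}\rfloor$ and $L=\lfloor(\n/6)^{p/\beta}\rfloor$.
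\end{proof}

\begin{example}
In the $a$-example the rate $\sqrt\delta$ requires $J\gtrsim\delta^{-1/4}$ trunk neurons and $L\gtrsim\delta^{-1/2}$ sampling points, hence $\n\gtrsim\delta^{-3/4}$. For every $\ve>0$, it is attained with $\n=\mathcal O(\delta^{-3/4-\ve})$. Uniform accuracy $\delta$ on $D$ requires $\n\gtrsim\delta^{-3/2}$. In the $c$-example the rate $\sqrt\delta$ requires $J,L\gtrsim\delta^{-1/4}$, and it is attained with $\n=\mathcal O(\delta^{-1/2-\ve})$, whereas uniform accuracy $\delta$ requires $\n\gtrsim\delta^{-1}$.
\end{example}

\begin{remark}
The lower bounds in (i) hold for all surrogates of type $(J,L)$, and the upper bounds hold with $K=1$. For given $J$ and $L$, neither wider nor deeper branch and trunk networks can therefore improve the exponents. Part (ii) refers to the count $\n$ of \cite{SVY}, which includes zero and repeated weights. It is not a comparison of running times with finite elements.
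\end{remark}

\section{Minimization over mollified functions}\label{se:moll}
In the $c$-example we have applied the network to $M_\xi x$ and the penalty to $x$. In \cite[Section 7]{SVY} both are applied to the mollified function: the functional \eqref{eq:tik} is minimized over $X_\xi:=M_\xi(L^2)\subset C[0,1]$, with $X=L^2$ and with sensors $x(s_l)$. We show that the penalty then has no control over the sensor values.

\begin{lemma}\label{le:spike}
Let $0<\xi\le1/2$, let $s_1,\dots,s_L\in[0,1]$ be distinct, and let $a\in\R^L$. There are $z\in X_\xi$ of arbitrarily small $L^2$ norm with $z(s_l)=a_l$ for all $l$.
\end{lemma}
\begin{proof}
Let $\overline X_\xi$ be the closure of $X_\xi$ in $C[0,1]$. Mollifying normalized indicator functions of short intervals shows that $\phi_\xi(\cdot-b)\in\overline X_\xi$ for $b\in[0,1]$. Difference quotients in $b$ then give $\phi_\xi^{(i)}(\cdot-b)\in\overline X_\xi$ for all $i$.

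Put $m_i=\norm{\phi_\xi^{(i)}}_{L^\infty(\R)}$ and $g_i=\phi_\xi^{(i)}/m_i$. Since $\phi_\xi$ is not analytic on $\R$, we have $(m_i/i!)^{1/i}\to\infty$ along a subsequence, to which we restrict ourselves. Since $\phi_\xi$ is analytic in $(-\xi,\xi)$, it follows that $g_i\to0$ locally uniformly there. The function $|g_i|$ is even, has maximum one and vanishes outside $(-\xi,\xi)$. So $|g_i(\pm t_i)|=1$ for some $0\le t_i<\xi$, and $t_i\to\xi$.

For $s\in[0,1/2]$, let $u_i=\pm g_i(\cdot-s-t_i)\in\overline X_\xi$, with the sign chosen so that $u_i(s)=1$. We claim that $u_i(t)\to0$ for every $t\ne s$. For $t<s$, the argument $t-s-t_i$ is eventually less than $-\xi$. For $s<t<s+2\xi$, it converges to a point of $(-\xi,\xi)$. For $t\ge s+2\xi$, it is greater than $\xi$. This proves the claim, and dominated convergence gives $\norm{u_i}\to0$. For $s>1/2$ we use $\pm g_i(\cdot-s+t_i)$ in the same way.

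Hence there are $z_1,\dots,z_L\in X_\xi$ of arbitrarily small $L^2$ norm for which the matrix $(z_k(s_l))$ is arbitrarily close to the identity. A linear combination with bounded coefficients takes the values $a_l$.
\end{proof}

\begin{theorem}\label{th:moll}
Let $0<\xi\le1/2$ and $\xo\in L^2$. Let $\mathcal D\subseteq L^2$ contain $M_\xi\xo$ in its interior, for instance $\mathcal D=L^2$. Let $F_\n:X_\xi\to Y$ depend only on finitely many point values. Then, for arbitrary data and $\alpha,\eta>0$, every approximate minimizer of \eqref{eq:tik} over $X_\xi\cap\mathcal D$, with $X=L^2$, satisfies
\[
 \norm{\hat x-\xo}^2\le\norm{M_\xi\xo-\xo}^2+\eta/\alpha .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{le:spike} there are $x\in X_\xi\cap\mathcal D$ arbitrarily close to $M_\xi\xo$ in $L^2$ with $F_\n[x]=F_\n[\hat x]$. For these $x$, the residuals cancel in the inequality $\mathbf T[\hat x]\le\mathbf T[x]+\eta$.
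\end{proof}

\begin{example}
Consider the $c$-example with $\xo\equiv1$, and let $\xd=x_\omega\ne\xo$ be given by Lemma~\ref{le:family} with $\omega$ small. Then $\xd\in H^2$ is strictly positive and satisfies the source condition. The closed $L^2$ ball of radius $2$ around $0$ is a domain as required in \cite[Theorem 7.6]{SVY}. With the parameters $\alpha\sim\delta$, $\eta\sim\delta^2$ and $\xi\le\sqrt\delta$ of \cite[Example 7.8]{SVY}, Theorem~\ref{th:moll} shows that $\hat x\to\xo$ as $\delta\to0$, whichever neural operators are used. So the convergence to $\xd$ asserted in these two statements fails. The surrogate estimate used there holds on the image of a ball under $M_\xi$, but approximate minimizers over $X_\xi$ need not belong to that image. With the sensors of Definition~\ref{de:no}, Theorem~\ref{th:main} restores the rate $\sqrt\delta$.
\end{example}

\section*{Conclusion}
For the $a$-example and the $c$-example, under the assumptions of Section~\ref{se:ass}, we have found the exponents that relate the size of a neural operator to the error of Tikhonov regularization. With exact data, the best reconstruction error has the same exponent as the best uniform error, although a bound on the uniform error alone guarantees only its square root. The gain comes from networks that are much more accurate on the source set than on the rest of the domain. The limits are set by the numbers of trunk functions and sampling points.

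Three questions remain open. Our upper and lower bounds differ by a factor $\n^\ve$. The upper bounds assert the existence of coefficients, and we have not shown that training finds them. Finally, the construction uses that a few sigmoids can be localized in one variable, so higher dimensional problems require further arguments.

\end{document}
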